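\documentclass[reprint,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\IPC}{\mathrm{IPC}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Capacity Bound for Physical Stochastic Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic reservoir computer on $n$ bits offers $2^n$ features to its
readout. Polloreno has argued that, if the reservoir is physical, their
information processing capacity (IPC) is only polynomial in $n$. In this paper
we give a short proof of this bound from the definition of the IPC. We add a
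small constant to every entry of every gate, and observe that the resulting
circuit dominates the reservoir at all nearby inputs while having total mass at
most $e$. The proof applies to classical and quantum circuits and to every input
distribution. It makes explicit two assumptions on which the original argument
relies, a polynomially bounded response to the input and an effective input
space of polynomial size. Neither can be dropped. In particular, if one bounds
only the length of the memory, the statement is false.
\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer feeds a time series into a fixed dynamical system and fits
a linear function of the system's outputs to a target. Since the dynamics are
never trained, they determine in advance what can be learned. The information
processing capacity (IPC) \cite{dambre} measures this by counting the orthogonal
functions of the input that can be reconstructed, each weighted by the accuracy
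of its reconstruction. When the readout may use every product of $n$ output
bits, the count can be as large as $2^n$.

The main theorem of Polloreno \cite[Theorem IV.2]{polloreno} asserts that the
IPC is polynomial for every \emph{physical} stochastic reservoir, meaning one
implemented in polynomial time by gates on a bounded number of bits. The
argument given there starts from a spectral formula for the IPC, obtains a
derivative bound by appeal to Hamiltonian simulation \cite{poulin}, and then
informally compares the peaks and tails of the $2^n$ output probabilities. It
treats the input as a single real drive of polynomial size, to which the system
responds at a polynomial rate.

Our first result, Theorem~\ref{thm:main}, proves the bound without spectra,
derivatives, tails or simulation theorems. The proof consists of Parseval's
identity and one comparison between nonnegative matrices. It covers a single
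drive, and more generally any input space that contains polynomially many points
at inverse polynomial resolution.

Some such condition has to be stated. Reference~\cite{polloreno} allows
polynomial memory, and if this means an arbitrary input window of polynomial
length, then a noisy shift register is a counterexample
(Proposition~\ref{prop:shift}). We therefore do not prove that unqualified
statement. Our second result, Theorem~\ref{thm:converse}, shows that our
condition describes exactly the input spaces on which the statement is true. The
proof of Theorem~\ref{thm:main} is contained in Section~\ref{sec:main} and uses
nothing that follows it.

\section{Background}

The IPC was introduced by Dambre et al.\ \cite{dambre} and extended to noisy
systems in \cite{note,hu}. The identity in Lemma~\ref{lem:ipc} below is known
from this work \cite{hu} and appears as \cite[Lemma IV.1]{polloreno}; we derive
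it directly. Later work uses the polynomial bound without reproving it
\cite{innovation}, or limits other quantities, such as the number of tasks
accessible with bounded weights \cite{li} and the memory depth of a noisy
quantum reservoir \cite{baumann}. For particular quantum encodings one can also
limit the number of features by counting Fourier frequencies \cite{schuld}. We
know of no other proof of the theorem considered here.

Our method comes from universal prediction. The quantity $\sum_x\sup_u p_x(u)$
that we bound is the Shtarkov sum \cite{shtarkov}, whose logarithm is also
called maximal leakage \cite{issa}. Bounding it by covering numbers is standard
\cite{cbl}. The closest idea is the smooth truncated covering of Wu, Heidari,
Grama and Szpankowski \cite{wu}, in which each predictor in a cover is smoothed
so that it dominates its neighbors up to a small factor per round. We apply that
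device to the gates of a classical or quantum circuit.

Throughout, we consider families of reservoirs indexed by $n$, and call a
quantity polynomial if it is $O(n^c)$ for some constant $c$. Distances between
inputs are measured in the maximum norm.

\section{Reservoir Computers}

As in \cite[Section IV]{polloreno}, the output distribution of the reservoir is
a function of an \emph{effective input} $u$, such as the amplitude of a drive or
a window of recent inputs. It is drawn from an arbitrary probability measure
$\mu$ on a bounded set $\Omega\subset\mathbb{R}^D$. Given $u$, the reservoir
produces a string $X\in\{0,1\}^n$, equal to $x$ with probability $p_x(u)$. We
write $\overline{f}$ for an average over $u$ and $\langle f\rangle$ for an
average over the noise. The $2^n$ products of output bits span all functions on
$\{0,1\}^n$, so a linear readout assigns an arbitrary real number $w_x$ to each
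string $x$.

\begin{definition}[\cite{dambre,hu}]
The capacity for a task $y(u)$ with $\overline{y^2}=1$ is
\begin{equation}
C[y]=1-\min_w\overline{\langle (y-w_X)^2\rangle},
\end{equation}
and $\IPC=\sum_\ell C[y_\ell]$ for an orthonormal basis $\{y_\ell\}$ of
$L^2(\mu)$.
\end{definition}

A \emph{$k$-body circuit} for the reservoir starts from a fixed state, applies
gates $K_1(u),\dots,K_G(u)$, each to a fixed set of at most $k$ bits or qubits,
and obtains $X$ by reading $n$ of them. Additional work bits are allowed. A
classical gate is a column-stochastic matrix, and we write $\|K\|$ for the
largest absolute entry of a matrix $K$. A quantum gate is a channel, and in that
case $\|K\|$ is the operator norm of the Choi matrix
\begin{equation}
J(K)=\sum_{a,b}|a\rangle\langle b|\otimes K(|a\rangle\langle b|).
\end{equation}
Recall that a linear map $K$ is completely positive if and only if $J(K)$ is
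positive semidefinite \cite{choi}.

\begin{definition}\label{def:physical}
A circuit has \emph{gain} $\Lambda>0$ if there are $L_g\ge0$ with
$\sum_gL_g\le\Lambda$ and
\begin{equation}\label{eq:gain}
\|K_g(u)-K_g(v)\|\le L_g\|u-v\|_\infty
\end{equation}
for all $u,v\in\Omega$. A reservoir is \emph{physical} if it has a $k$-body
circuit of polynomial size and polynomial gain, with $k$ independent of $n$.
\end{definition}

The circuit requirement is that of \cite[Definition III.7]{polloreno}. The gain
expresses, for individual gates, the limited response to the drive that
underlies \cite[Lemma III.8]{polloreno}. For example, a coin of bias $u$ has
$L_g=1$, and a gate that ignores the input has $L_g=0$. Conjugation by
$e^{-i(H_0+uH_1)}$ satisfies Eq.~\eqref{eq:gain} with
$L_g=2^{k+1}\|H_1\|_{\rm op}$, so polynomial coupling energies give polynomial
gain.

It remains to specify the memory of the system. We do this by counting the
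inputs on which its state can depend.

\begin{definition}\label{def:input}
Let $N(r)$ be the least number of points of $\Omega$, called centers, such that
every point of $\Omega$ is within distance $r$ of a center. The effective input
space is \emph{polynomial} if $N(n^{-c})$ is polynomial for each constant $c$.
\end{definition}

If $\Omega\subseteq[-R,R]^D$, then cutting this cube into cells of side at most
$r$ gives
\begin{equation}\label{eq:grid}
N(r)\le(1+2R/r)^D.
\end{equation}
Thus the single drive of polynomial size used in the proof in \cite{polloreno}
satisfies Definition~\ref{def:input}. So does any fixed number of such drives
over a window of fixed length, and so does any collection of polynomially many
input histories, however long.

\section{Physical Reservoirs on Polynomial Input Spaces have Polynomial Capacity}
\label{sec:main}

We first bound the IPC by the sum of the peak values of the output
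probabilities, and then bound all of the peaks at once.

\begin{lemma}\label{lem:ipc}
Omitting strings with $\overline{p_x}=0$,
\begin{equation}\label{eq:ipc}
\IPC=\sum_x\frac{\overline{p_x^2}}{\overline{p_x}}
\le\sum_x\sup_{u\in\Omega}p_x(u).
\end{equation}
\end{lemma}

\begin{proof}
The error of the readout $w$ on a normalized task $y$ is
$1-\sum_x(2w_x\overline{yp_x}-w_x^2\overline{p_x})$. Optimizing each $w_x$
separately gives $C[y]=\sum_x(\overline{yp_x})^2/\overline{p_x}$. Summing over a
basis gives the equality, by Parseval's identity. The inequality follows from
$p_x^2\le p_x\sup p_x$.
\end{proof}

\begin{theorem}\label{thm:main}
If a reservoir has a $k$-body circuit of gain $\Lambda$, then for every input
measure $\mu$,
\begin{equation}\label{eq:main}
\IPC\le e\,N\!\left(\frac{1}{2^k\Lambda}\right).
\end{equation}
Hence every physical stochastic reservoir with a polynomial effective input
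space has polynomial IPC.
\end{theorem}

\begin{proof}
Suppose first that the circuit is classical. Put $r=1/(2^k\Lambda)$ and choose
$N(r)$ centers. For a center $v$, replace each gate by
\begin{equation}
\widehat K_g=K_g(v)+rL_gE_g,
\end{equation}
where $E_g$ is the all-ones matrix on the bits of that gate. Let $q_x(v)$ be the
weight that this unnormalized circuit gives to the output $x$. The gate
$\widehat K_g$ multiplies total mass by at most $1+2^krL_g$, so
\begin{equation}
\sum_xq_x(v)\le\prod_g(1+2^krL_g)\le e^{2^kr\Lambda}=e.
\end{equation}
If $u$ is within $r$ of $v$, then Eq.~\eqref{eq:gain} gives
\begin{equation}\label{eq:dominate}
0\le K_g(u)\le\widehat K_g
\end{equation}
entrywise. Output weights are sums of products of entries, so
$p_x(u)\le q_x(v)$. Every $u$ is within $r$ of some center, and
Lemma~\ref{lem:ipc} gives
\begin{equation}
\IPC\le\sum_x\sum_vq_x(v)\le e\,N(r).
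\end{equation}

For a quantum circuit, take $E_g(\rho)=\Tr(\rho)I$, read mass as trace, and let
$A\le B$ mean that $B-A$ is completely positive. Then Eq.~\eqref{eq:dominate}
holds because $J(E_g)$ is the identity matrix. This order on completely positive
maps is preserved by tensoring with the identity, and by composition since
$B'A'-BA=(B'-B)A'+B(A'-A)$. So again $p_x(u)\le q_x(v)$, and the rest is
unchanged.
\end{proof}

For a single drive with $|u|\le R$, Eq.~\eqref{eq:grid} makes the polynomial
explicit:
\begin{equation}
\IPC\le e\,(1+2^{k+1}\Lambda R).
\end{equation}

\section{Connections to Learning Theory}

In \cite{polloreno} the capacity bound is used to conclude that most tasks are
lost in the noise. Since Eq.~\eqref{eq:main} does not involve the number of
output bits, this conclusion extends at once to repeated measurements with
arbitrary post-processing.

\begin{corollary}
Run a reservoir with a $k$-body circuit of gain $\Lambda$ independently $S$
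times on the same input, and allow any function of the $S$ outputs as a readout.
For $\epsilon>0$, an orthonormal family contains at most
\begin{equation}
\frac{e}{\epsilon}\,N\!\left(\frac{1}{2^kS\Lambda}\right)
\end{equation}
tasks that can be reconstructed with mean squared error at most $1-\epsilon$.
\end{corollary}

\begin{proof}
The $S$ runs form one $k$-body circuit of gain $S\Lambda$, and each such task
contributes at least $\epsilon$ to its IPC.
\end{proof}

In particular, a physical reservoir with a single drive of polynomial size needs
exponentially many runs to reach error $1/2$ on exponentially many orthonormal
tasks. The separate result of \cite{polloreno} on fat-shattering dimension is
not addressed here.

\section{Discussion}

We now show that the assumptions of Theorem~\ref{thm:main} are needed, and
compare them with other ways of describing a physical reservoir.

\subsection{Memory and Gain}

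We use two consequences of the equality in Eq.~\eqref{eq:ipc}. The IPC is
multiplicative over independent subsystems with independent inputs. Also, a
single bit with values $\pm1$ and conditional mean $m(u)$, where
$\overline{m}=0$, has IPC equal to $1+\overline{m^2}$.

\begin{proposition}\label{prop:shift}
There is a physical stochastic reservoir on $n$ bits, with one input channel and
a memory of $n$ time steps, whose IPC is at least $(7/6)^n$.
\end{proposition}

\begin{proof}
Let the inputs $U(t)$ be independent and uniform on $[-1,1]$. At each step,
shift the register by one place, discarding the oldest bit, and write a fresh
random bit in $\{\pm1\}$ with mean $U(t)$. Then flip every bit independently
with probability $\epsilon=1/(8n)$. The state depends only on the last $n$
steps, which form a two-body circuit of size $O(n^2)$ and gain $n/2$. Given the
inputs, the bits are independent, and bit $j$ has mean
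$(1-2\epsilon)^jU(t-j+1)$. Since $(1-2\epsilon)^{2j}\ge1-4n\epsilon=1/2$,
\[
\IPC=\prod_{j=1}^n\left(1+\frac{(1-2\epsilon)^{2j}}{3}\right)
\ge\left(\frac76\right)^n.\qedhere
\]
\end{proof}

Constant noise does not repair the statement. With $n$ independent input
channels, one for each bit, and a fixed flip probability $\epsilon<1/2$, a
single step already gives $\IPC=(1+(1-2\epsilon)^2/3)^n$.

The bound on the gain is needed as well. Let $u$ be uniform on $[0,1]$, and let
the $j$th of $n$ one-bit gates write the $j$th binary digit of $u$ with error
probability $\epsilon$. The input space is polynomial, but
$\IPC=(1+(1-2\epsilon)^2)^n$.

In fact no weaker condition on the input space can replace
Definition~\ref{def:input}. The following is proved in the appendix.

\begin{theorem}\label{thm:converse}
Let $\Omega\subseteq[-R,R]^D$ with $R$ and $D$ polynomial. Every physical
stochastic reservoir on $\Omega$ has polynomial IPC for every input measure if
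and only if $\Omega$ is polynomial in the sense of Definition~\ref{def:input}.
\end{theorem}

\subsection{Bounds on Derivatives}

For a single drive $u\in[0,R]$, one might instead assume outright that $dp/du$
is polynomial, which is the conclusion of \cite[Lemma III.8]{polloreno}. Whether
this suffices depends on the norm. For absolutely continuous $p$ we have
$\sup p_x\le p_x(0)+\int_0^R|p_x'|\,du$, so Lemma~\ref{lem:ipc} gives
\begin{equation}
\IPC\le1+\int_0^R\sum_x|p_x'(u)|\,du.
\end{equation}
Thus a polynomial bound in the $\ell_1$ norm also yields the theorem, with no
assumption on the gates.

A bound on each $|p_x'|$ separately does not. For even $n$, let $M=2^{n/2}$,
index the strings by pairs $0\le i,j<M$, and for $u$ uniform on $[0,1]$ set
\begin{equation}
p_{ij}(u)=\frac1M\max\{0,\,1-|(M-1)u-i|\}.
\end{equation}
These probabilities sum to one and have slopes of magnitude less than one. Each
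contributes $2/(3M)$ to the IPC, which is therefore $\frac23\,2^{n/2}$.
Normalization and individual slopes alone cannot control the sum of the peaks.

\subsection{Continuous Time}

The bound in Eq.~\eqref{eq:main} does not involve the number of gates, so it
also covers the Hamiltonian dynamics of \cite{poulin}. Suppose that a sum of $B$
terms, each $k$-body, piecewise continuous in time and $L$-Lipschitz in $u$ in
operator norm, acts for a time $T$. Its first-order Trotter circuits have gain
$2^{k+1}BLT$ for every step size, and their output probabilities converge to the
true ones at each $u$. By bounded convergence, so does each term
$\overline{p_x^2}/\overline{p_x}$ whose limiting denominator is positive. Hence
Eq.~\eqref{eq:main} holds for the exact evolution with $\Lambda=2^{k+1}BLT$.

\section{Conclusion}

We have shown that the capacity bound for physical stochastic reservoirs follows
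from a gate-by-gate comparison. All inputs within distance $1/(2^k\Lambda)$ of a
given one are dominated by a single circuit of mass at most $e$, so the IPC is
at most $e$ times the number of such neighborhoods needed to cover the inputs.
This number is polynomial for a single drive of polynomial size. For reservoirs
that retain many independent inputs it need not be, and their capacity can be
exponential despite the noise.

\appendix
\section{Large Input Spaces and Proof of Theorem~\ref{thm:converse}}

One direction is Theorem~\ref{thm:main}. For the other we build a reservoir that
identifies its input, using the standard tools of a randomly shifted grid and a
random linear hash \cite{cw}.

\begin{proof}
We may assume $R\ge1$. Suppose that $N(n^{-c})$ is not polynomial for some $c$.
A maximal subset of $\Omega$ with pairwise distances greater than $n^{-c}$ is a
set of centers, so it has at least $N(n^{-c})$ points. Choose
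$M=\min\{N(n^{-c}),2^{n-2}\}$ of them, and let $\mu$ be uniform on the chosen
points. The number $M$ is not polynomial. Rescale $[-R,R]^D$ to $[0,1]^D$, so
that the chosen points are more than $\eta=n^{-c}/(2R)$ apart.

For $s$ uniform on $[0,1)$, give each $u\in[0,1]^D$ the label
$\ell(u)=(\lfloor u_j/\eta+s\rfloor)_{j\le D}$, written as a binary string of
fixed polynomial length. The chosen points have distinct labels for every $s$.
The reservoir tosses $T=\lceil4D^2/\eta^2\rceil$ coins of bias $u_j$ for each
$j$, computes the fractions of heads $\hat u_j$, and outputs $X=A\ell(\hat u)$.
Here $A$ is a uniformly random matrix over $\mathbb{F}_2$ with $n$ rows.

Since $\Pr[\lfloor a+s\rfloor\ne\lfloor b+s\rfloor]\le|a-b|$,
\begin{equation}
\Pr[\ell(\hat u)\ne\ell(u)]
\le\sum_j\frac{\langle|\hat u_j-u_j|\rangle}{\eta}
\le\frac{D}{2\eta\sqrt T}\le\frac14.
\end{equation}
The probability that another chosen point $v$ has $A\ell(v)=A\ell(u)$ is at most
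$M2^{-n}\le1/4$. We can therefore fix $s$ and $A$ so that some map $f$ from
strings to chosen points has $\Pr[f(X)=u]\ge1/2$ when $u$ is drawn from $\mu$.
Equivalently, $\sum_xp_x(f(x))\ge M/2$.

With $s$ and $A$ fixed, each coordinate of the label is a function of a count in
$\{0,\dots,T\}$. The output is thus computed from the coins by polynomially many
three-bit gates, using work bits. Only the $DT$ coins depend on $u$, so the
circuit has gain $DT$ and the reservoir is physical. Finally,
$\overline{p_x^2}\ge p_x(f(x))^2/M$ and $\sum_x\overline{p_x}=1$, so
Lemma~\ref{lem:ipc} and the Cauchy--Schwarz inequality give
\begin{align*}
\IPC&\ge\frac1M\sum_x\frac{p_x(f(x))^2}{\overline{p_x}}\\
&\ge\frac1M\Big(\sum_xp_x(f(x))\Big)^2\ge\frac M4,
\end{align*}
which is not polynomial.
\end{proof}

\end{document}
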